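# Balanced Power Control for Private Decentralized Learning: Non-Reciprocal Multicast Networks Can Mix as Fast as Reciprocal Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air decentralized learning, the channel gains and transmit powers determine a row-stochastic mixing matrix. Its smallest Perron weight sets the required privacy noise, and its spectral gap sets the speed of consensus. Both can be exponentially small when the two directions of a link have different gains. We ask whether one fixed power level per node can repair both, and show that it can on every graph. If the amplitudes balance the channel matrix in Osborne's sense, then every Perron weight and the spectral gap are at least a constant fraction of their values in the corresponding reciprocal network. The constant depends only on the gain asymmetry and the self-weights. This yields a private learning algorithm with $O(\log T)$ regret and polynomial network constants. We also show that the existing linear-programming allocation and the doubly stochastic allocation can both mix superpolynomially slowly, and we quantify the power range that balancing requires.

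## I. Introduction

Decentralized learning (DL) trains a common model through exchanges between neighboring nodes. With over-the-air computation (OAC), all nodes multicast at once and each receives a weighted sum of its neighbors' models. The mixing weights can then no longer be chosen link by link. A network has two gains per link, but only one power level per node.

Ziaeddini, Yakimenka, and Kliewer [1] developed a differential privacy (DP) framework for this setting that allows non-reciprocal gains. Building on [2], [3], each node divides its gradient by an estimate of its Perron weight. The privacy leakage in [1] is therefore proportional to a bound $\theta$ on the inverse weights, and the regret bound contains both $\theta$ and the inverse spectral gap. The powers are chosen by a linear program (LP) that treats $\theta$ as a given constant. However, $\theta$ and the gap are themselves functions of the powers. How good can power control make them?

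Work on row-stochastic optimization [2]–[4] takes the matrix as given. In particular, Liang et al. [4] show that Perron imbalance and the spectral gap govern its complexity. For an arbitrary matrix, the general bounds on these quantities are exponential in the diameter. Deng, Chen, and Larsson [5] optimize a convergence bound over the powers, but assume reciprocal mean gains. Sinkhorn scaling [6] and steady-state inversion [7] prescribe the Perron vector when this is feasible, without controlling the gap. Osborne balancing [8], [9] is a classical preconditioner with fast algorithms [10], [11], and spectral gaps have been used to analyze the scaling of nearly doubly stochastic matrices [12]. To our knowledge, no constant-factor comparison was known for the gap of the chain that balancing produces.

Three questions thus remain: whether existing allocations scale with the network size $K$, whether some allocation is good on every graph, and what it costs in power. Our contributions are as follows.

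- We prove that balanced powers recover the Perron weights and the spectral gap of the reciprocal network up to constants, on every graph (Theorem 1). This is the main result.
- We derive a private algorithm that needs no Perron-estimation messages. For bounded degrees and gains in a fixed interval, its regret is $O(K^3\log T)$, including all network constants (Theorems 2 and 3).
- We show that on a ring with the random gains of [1], the LP gives $\theta\ge e^{c\sqrt K}$, and every allocation that avoids such growth needs a power ratio $e^{\Omega(\sqrt K)}$. We also show that doubly stochastic mixing can have an exponentially small gap (Theorem 4, Propositions 1 and 2).
- For weak log-normal asymmetry on any graph, we determine the order of the balanced power range in decibels from the cover time (Theorem 5).

Section II gives the background, Section III the model, and Section IV the algorithm. Section V contains the analysis, Section VI compares allocations, and Section VII concludes. The longer proofs are in the appendices.

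## II. Background and Preliminaries

### A. DL with Row-Stochastic Mixing

There are $K\ge2$ nodes, which minimize $F=\sum_i f_i$ over $\Omega\subset\mathbb R^m$. Let $A=[a_{ij}]$ be a primitive row-stochastic matrix with left Perron probability vector $\pi$. Define

$$\theta_*=1/\min_i\pi_i,\qquad \operatorname{gap}(A)=1-|\lambda_2(A)|,\qquad \|y\|_\pi^2=\sum_i\pi_i\|y_i\|^2,$$

where $|\lambda_2|$ is the second largest eigenvalue modulus. The estimates in [1] converge to $\pi$, so the constant of that paper satisfies $\theta\ge\theta_*\ge K$.

### B. Differential Privacy

A mechanism is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for all events $O$ and all datasets that differ in one entry.

Suppose that Gaussian noise of standard deviation $\sigma$ is added to a query of $\ell_2$-sensitivity $\Delta$. For $\epsilon\le1$, this is $(\epsilon,\delta)$-DP when $\sigma\ge\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ [13]. Its Rényi DP parameter of order $q$ is $q\Delta^2/(2\sigma^2)$, and these parameters add under adaptive composition [14].

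### C. Matrix Balancing

**Lemma 1** ([8], [9]). *Let $H$ be nonnegative and irreducible. The function $\sum_{i,j}H_{ij}s_j/s_i$ has a positive minimizer $s$, unique up to scale. It is characterized by the condition that $W_{ij}=H_{ij}s_j/s_i$ satisfies*

$$W_i:=\sum_jW_{ij}=\sum_jW_{ji}\qquad\text{for all }i.$$

We call this vector $s$ *balanced*.

## III. System Model

We use the model of [1], with fixed real gains and no thermal noise. Let $H_{ij}=|h_{ji}|$ be the gain from $j$ to $i$, with $H_{ii}=0$. Node $j$ multicasts

$$\tilde{\mathbf x}_{j,t}=\sqrt{\alpha_jP_j}\,\mathbf x_{j,t}+\sqrt{\beta_jP_j}\,\boldsymbol\eta_{j,t},\qquad \beta_j=1-\alpha_j,\quad \boldsymbol\eta_{j,t}\sim\mathcal N(0,\sigma_{j,t}^2I_m).$$

Its power budget $P_j$ is respected if $\|\mathbf x_{j,t}\|^2\le m$ and $\sigma_{j,t}\le1$.

An *allocation* is a vector of amplitudes $s_j=\sqrt{\alpha_jP_j}>0$. Its *dynamic range* is $R=\max_js_j^2/\min_js_j^2$. Node $i$ rescales its received sum and adds its own signal to obtain $\sum_ja_{ij}\tilde{\mathbf x}_{j,t}/s_j$, where

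$$a_{ij}=(1-a_{ii})\frac{H_{ij}s_j}{\sum_kH_{ik}s_k}\qquad(j\ne i).\tag{1}$$

We allow any self-weights $a_{ii}\in[a_0,1/2]$ with $a_0>0$. The choice in [1] is $1/(d_i+1)$, where $d_i$ is the degree. The choice $1/2$ is equally easy to implement.

Our benchmark is the *reciprocal network*, which has gains

$$b_{ij}=\sqrt{H_{ij}H_{ji}},\qquad b_i=\sum_jb_{ij}.$$

We assume that it is connected. Additional one-way links in $H$ are allowed. Rescaling $H$ does not change (1), so in Theorem 1 and its proof we normalize $\sum_ib_i=1$.

The walk $b_{ij}/b_i$ then has Perron vector $b$. Its relaxation time $\tau\ge1/2$ is the least constant such that

$$\operatorname{Var}_b(y)\le\tau\sum_{i<j}b_{ij}(y_i-y_j)^2\qquad\text{for all }y\in\mathbb R^K.\tag{2}$$

We measure asymmetry by

$$\kappa=\max_i\frac{\max\{\sum_jH_{ij},\ \sum_jH_{ji}\}}{b_i}\ge1.$$

If all links are two-way, then $\kappa^2\le\max H_{ij}/H_{ji}$, however much the gains vary between links. For the gains in $[0.3,1]$ used in [1], we have $\kappa^2\le10/3$.

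## IV. Proposed Algorithm

The proposal is to transmit with the balanced amplitudes. They can be computed before training by Osborne's iteration [8], [10], in which the nodes take turns setting

$$s_i\leftarrow\Big(\sum_jH_{ij}s_j\Big/\sum_jH_{ji}s_j^{-1}\Big)^{1/2}.$$

This uses only the gains of incident links and the neighbors' amplitudes. We analyze the exact solution.

With balanced amplitudes, $a_{ij}=(1-a_{ii})W_{ij}/W_i$ for $j\neq i$. Lemma 1 then gives

$$\pi_i\propto W_i/(1-a_{ii}).\tag{3}$$

Each node therefore knows its Perron weight up to one common normalization. The $K$-dimensional auxiliary vectors exchanged in [1] are not needed.

**Algorithm 1: Private DL with balanced powers.**

1. Compute the balanced $s$ and the vector $\pi$ in (3).
2. Set $\mathbf x_{i,1}=0$, $\gamma_t=2/(K\mu t)$, and $\rho=4G\sqrt{2\ln(1.25/\delta)}/\epsilon$.
3. Set $\alpha_j=s_j^2/P_j$ and $\sigma_{j,t}=\sqrt{\alpha_j/\beta_j}\,\gamma_t\rho/\pi_j$, after scaling $s$ down so that all $\alpha_j<1$ and $\sigma_{j,t}\le1$.
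4. For $t=1,\dots,T$, every node multicasts $\tilde{\mathbf x}_{i,t}$ and updates

$$\mathbf x_{i,t+1}=\Pi_\Omega\Big(\sum_ja_{ij}\tilde{\mathbf x}_{j,t}/s_j-\gamma_t\mathbf g_{i,t}/\pi_i\Big).$$

Here $\Pi_\Omega$ is the Euclidean projection, and $\mu$ and $G$ come from the following standard assumptions.

**Assumption 1.** Each $f_i$ is differentiable and $\mu$-strongly convex on $\Omega$.

**Assumption 2.** The set $\Omega$ is closed and convex, contains $0$, and has diameter at most $\sqrt m$.

**Assumption 3.** The mini-batch gradient $\mathbf g_{i,t}$ is conditionally unbiased for $\nabla f_i(\mathbf x_{i,t})$, and such gradients have norm at most $G$ throughout $\Omega$. Batch indices are drawn independently of the data and the noise.

With $\mathbf x^*$ the minimizer of $F$, we use the node-averaged regret

$$\mathrm{Reg}(T)=\frac1K\sum_{j=1}^K\sum_{t=1}^T\big(F(\mathbf x_{j,t})-F(\mathbf x^*)\big).$$

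## V. Theoretical Analysis

### A. Perron Weights and Mixing

**Theorem 1.** *On every network of Section III, the balanced allocation has the following properties.*

*(a) $\pi_i\ge b_i/(2\kappa)$ for every $i$.*

*(b) For all $y\in\mathbb R^K$ and $t\ge0$,*

$$\|A^ty-(\pi^\top y)\mathbf 1\|_\pi\le C_0\,\xi^t\,\|y-(\pi^\top y)\mathbf 1\|_\pi,$$

*where*

$$\xi=1-\frac{a_0}{100\,\kappa^4\tau},\qquad C_0=(e/b_{\min})^{1/(15\sqrt\tau)}.$$

*In particular, $\operatorname{gap}(A)\ge a_0/(100\kappa^4\tau)$.*

*(c) $\ln R\le8\kappa\sqrt\tau\,\ln(e/b_{\min})$.*

*Proof of (a).* Since $W_{ij}W_{ji}=b_{ij}^2$, balance and the AM–GM inequality give

$$W_i=\tfrac12\sum_j(W_{ij}+W_{ji})\ge b_i.\tag{4}$$

Comparing the minimizer in Lemma 1 with $s=\mathbf 1$ gives $\sum_iW_i\le\sum_{i,j}H_{ij}\le\kappa$. Now apply (3) and $a_{ii}\le1/2$. ∎

Parts (b) and (c) are proved in Appendix A. Power control generally cannot make $A$ reversible, because the ratio of the forward and backward products around a cycle does not depend on $s$. Direct comparison with (2) is also insufficient, since it does not control nodes where $W_i/b_i$ is large. The key observation is that the time-reversed chain at such a node drifts toward lower amplitudes. A small power of the amplitudes can therefore serve as a Lyapunov weight.

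**Remark 1 (Order optimality).** Every allocation has $\theta_*\ge K$. On a square grid with unit gains, every allocation gives a reversible chain, and a coordinate test function shows that $\operatorname{gap}(A)=O(\theta_*/(K\tau))$. Thus (a) and (b) are jointly optimal there up to constants.

**Remark 2 (Other power profiles).** Suppose all links are two-way, and let $w$ be any allocation designed for the reciprocal network. Apply Theorem 1 to the gains $w_iH_{ij}w_j$, and multiply the resulting amplitudes by $w$. The actual network then inherits the Perron weights and gap of that design, up to factors depending only on $a_0$ and $\max H_{ij}/H_{ji}$.

### B. Privacy

**Theorem 2.** *Let $\epsilon\le1$, and let the adversary see every transmitted signal separately. Given the earlier transmissions and the batch indices, each iteration of Algorithm 1 is $(\epsilon,\delta)$-DP. The full transcript has Rényi DP parameter at most $qT\epsilon^2/(4\ln(1.25/\delta))$ at every order $q>1$.*

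*Proof.* Change one entry of node $j$'s data. Under the conditioning, all current models are deterministic, and only $\mathbf x_{j,t}$ changes. The change is zero at $t=1$. For $t\ge2$, nonexpansiveness of $\Pi_\Omega$ bounds it by $2G\gamma_{t-1}/\pi_j\le4G\gamma_t/\pi_j$.

The noise in $\tilde{\mathbf x}_{j,t}/s_j$ has standard deviation $\gamma_t\rho/\pi_j$, so Section II-B gives both claims for fixed indices. Averaging over the indices preserves the Rényi bound. ∎

This calibration does not use the additional masking by other neighbors' noise that is counted in [1].

### C. Convergence Rate

**Theorem 3.** *Under Assumptions 1–3,*

$$\mathbb E[\mathrm{Reg}(T)]\le\frac{18\,C_0\,\theta_*\,(G^2+m\rho^2)}{\mu(1-\xi)}\,(1+\ln T),$$

*where $\theta_*\le2\kappa/b_{\min}$ and $C_0,\xi$ are as in Theorem 1.*

The proof, in Appendix B, combines Theorem 1 with the standard argument of [1], [3].

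**Corollary 1.** *Suppose that degrees are bounded, all links are two-way with gains in a fixed positive interval, and $a_{ii}=1/(d_i+1)$. Then*

$$\mathbb E[\mathrm{Reg}(T)]=O\big(K^3(G^2+m\rho^2)\mu^{-1}(1+\ln T)\big)$$

*on every connected graph. On a square grid, $K^3$ improves to $K^2$.*

*Proof.* We have $\kappa=O(1)$, $b_{\min}=\Omega(1/K)$, and $\tau=O(K^2)$, with $\tau=\Theta(K)$ on the grid. If $\tau\ge\ln^2K$, then $C_0=O(1)$. Otherwise $C_0\tau=O(K^{0.1}\ln^2K)$. ∎

## VI. Comparison of Allocations

The comparisons here are analytical and concern large $K$. They do not conflict with the small-network experiments in [1].

### A. Random Rings and the Linear Program

With equal powers, a ring with random gains behaves like Sinai's random walk in a random environment [15]. The next result shows how much dynamic range is needed to remove its traps.

**Theorem 4.** *Let the $2K$ gains of a ring be independent and uniform on $[0.3,1]$, and let $a_{ii}=1/3$. For every $p_0<1$ there are $c,c'>0$ such that, for all large $K$, the following hold with probability at least $p_0$.*

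*(a) Every allocation satisfies $\theta_*\ge e^{c\sqrt K}/R$ and $\operatorname{gap}(A)\le Re^{-c\sqrt K}$.*

*(b) The balanced allocation satisfies $R\le e^{c'\sqrt K}$.*

The proof is in Appendix C. Balancing gives $\theta_*=O(K)$ and $\operatorname{gap}(A)=\Omega(K^{-2})$ on this ring. Its value of $\ln R$ is therefore order-optimal among all allocations that make either quantity polynomial.

Now take equal budgets and noise levels $\sigma_{j,t}=\rho_0\gamma_t$. The LP of [1] maximizes $\sum_j\alpha_j$ over $[0,1]^K$ subject to

$$\Gamma H_{ij}^2\alpha_j\le\sum_kH_{ik}^2(1-\alpha_k)\quad\text{for all }i,j,\qquad\Gamma=\frac{8G^2\theta^2\ln(1.25/\delta)}{\epsilon^2\rho_0^2}.$$

**Proposition 1.** *On a ring with $K\ge5$, gains in $[0.3,1]$, and $\Gamma\ge26$, every optimum of this LP has $R\le26$.*

*Proof.* The constraints imply $\alpha_j\le13/\Gamma\le1/2$. Suppose that $\alpha_j<1/(2\Gamma)$. Then both constraints with $\alpha_j$ on the left are slack.

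Raise $\alpha_j$ by a small $x>0$. The only other affected constraints have receiver $j\pm1$ and sender $j\pm2$. If one is tight, then $\alpha_{j\pm2}>0$, and lowering this variable by $(100/9)x/(\Gamma+1)<x/2$ restores it. Lowering a variable violates no privacy constraint. The objective has increased, which is a contradiction. Hence every $\alpha_j$ lies in $[1/(2\Gamma),13/\Gamma]$. ∎

Since $\theta\ge K$, the simulation parameters of [1] ($G=1$, $\rho_0=10$, $\delta=10^{-4}$, $\epsilon\le1$) give $\Gamma\ge26$ for all $K\ge6$. By Theorem 4, both $\theta$ and the inverse gap in the regret bound of [1] are then $e^{\Omega(\sqrt K)}$ on random rings.

### B. Doubly Stochastic Allocations

Another natural remedy is to choose powers that make $A$ doubly stochastic. Even when such powers exist, they can destroy mixing.

**Proposition 2.** *For $K=4n\ge16$ there is a connected cubic graph with gains in $[0.3,1]$ and $a_{ii}=1/4$ on which doubly stochastic allocations exist, and all of them have $\operatorname{gap}(A)\le e^{-K/24}$. The balanced allocation has gap $\Omega(K^{-2})$.*

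*Proof.* Take vertices $v_1,\dots,v_n,w_1,\dots,w_n$. Include the edges $v_kw_k$, $v_{k+1}w_k$, and $v_kw_{k+2}$ whenever the indices are in range, together with $v_1w_2$ and $v_{n-1}w_n$. All degrees are three except at $w_1$ and $v_n$, where they are two. Take two copies, and join $w_1$ of each copy to $v_n$ of the other.

Let $S^0$ equal $1/2$ on the edges $v_{k+1}w_k$, $v_1w_1$, and $v_nw_n$. Let it equal $0$ on the joining edges and $1/4$ on the rest. This matrix is symmetric and doubly stochastic. So is the matrix $S$ that equals $(1-x)S^0+x/3$ on every edge, where $x=e^{-(n-1)/6}$.

Put $s(w_k)=e^{k/6}$, $s(v_k)=e^{-k/6}$, and $H_{ij}=S_{ij}/(s_is_j)$. The joining edges have gain $1/3$, and all other gains lie in $[e^{-1/3}/4,\ e^{1/6}/2]$. Since $2e^{1/2}<10/3$, the gains can be rescaled into $[0.3,1]$.

The allocation $s$ gives $A=\frac14I+\frac34S$. Two doubly stochastic matrices related by positive row and column scalings coincide [6], so every doubly stochastic allocation gives this same $A$. The test vector equal to $\pm1$ on the two copies yields $\operatorname{gap}(A)\le2x/K\le e^{-K/24}$. The last claim follows from Theorem 1. ∎

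### C. Dynamic Range on General Graphs

Theorem 1(c) holds for arbitrary gains. For random asymmetry the range can be much smaller. Let $t_{\rm cov}$ be the largest expected time, over starting nodes, for simple random walk to visit every node.

**Theorem 5.** *On a connected graph with edge set $E$, let $H_{ij}=e^{\omega_{ij}}$, where $\omega_{ij}=-\omega_{ji}\sim\mathcal N(0,\sigma^2)$ independently across edges. If $\sigma^2\le1/(5\log_2K)$, the balanced allocation satisfies*

$$c\,\sigma\sqrt{t_{\rm cov}/|E|}\ \le\ \mathbb E\ln R\ \le\ c'\sigma\sqrt{t_{\rm cov}/|E|}$$

*for universal constants $c,c'>0$. The lower bound holds for every $\sigma$.*

The proof is in Appendix D. The range in decibels thus has order $\sigma\sqrt K$ on a ring, $\sigma\log K$ on a square grid, and $\sigma\sqrt{\log K}$ on a bounded-degree expander.

## VII. Conclusion

One fixed power level per node recovers the Perron weights and the spectral gap of the reciprocal network, up to factors independent of its size. The cost is dynamic range, which is necessarily large on rings and would matter in the presence of thermal noise. We have not optimized the power of $\kappa$ in Theorem 1. The upper bound of Theorem 5 remains open for constant $\sigma$.

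## Appendix A: Proof of Theorem 1(b) and (c)

Scale $s$ so that $\sum_ib_i\ln s_i=0$. For $0<\lambda<1$, define

$$\psi_i=s_i^\lambda,\quad\varphi_i=\sqrt{\psi_i},\quad Z(\lambda)=\sum_ib_is_i^\lambda,\quad\mathcal E(y)=\sum_{i,j}\psi_iW_{ij}(y_i-y_j)^2.$$

Step 3 uses the doubling argument of Aida and Stroock [16]. The general idea of contracting a Lyapunov-weighted variance appears in [17].

**Step 1: Drift.** Since $s_i/s_j=H_{ij}/W_{ij}$ on each link, Hölder's inequality and balance give

$$\sum_i\psi_iW_{ij}=\psi_j\sum_iW_{ij}^{1-\lambda}H_{ij}^\lambda\le\psi_jW_j\Big(\frac{\kappa b_j}{W_j}\Big)^\lambda.\tag{5}$$

The right side is at most $\psi_j((1-\lambda)W_j+\lambda\kappa b_j)$. Summing over $j$ and rearranging yields

$$\sum_iW_i\psi_i\le\kappa Z(\lambda).\tag{6}$$

**Step 2: A weighted Poincaré inequality.** Order each pair $\{i,j\}$ so that $x=\ln(s_j/s_i)\ge0$. Then $0\le\varphi_j-\varphi_i\le\lambda x\varphi_j/2$, and hence

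$$(\varphi_jy_j-\varphi_iy_i)^2\le2\psi_i(y_j-y_i)^2+\tfrac12\lambda^2x^2\psi_jy_j^2.$$

For the first term, use $2b_{ij}\psi_i\le\psi_iW_{ij}+\psi_jW_{ji}$. For the second, $x^2\le2.2e^{x/2}$ gives $b_{ij}x^2\le2.2\sqrt{W_{ij}H_{ji}}$. By Cauchy–Schwarz and (4),

$$\sum_i\sqrt{W_{ij}H_{ji}}\le\sqrt{W_j\kappa b_j}\le\kappa W_j.$$

Applying (2) to the entrywise product $\varphi y$, we obtain

$$\operatorname{Var}_b(\varphi y)\le\tau\mathcal E(y)+1.1\,\kappa\tau\lambda^2\sum_jW_j\psi_jy_j^2.\tag{7}$$

**Step 3: Dynamic range.** Let $\lambda_0=1/(2\kappa\sqrt\tau)<1$. With $y=\mathbf 1$, (6) and (7) give

$$Z(\lambda)-Z(\lambda/2)^2\le0.275\,(\lambda/\lambda_0)^2Z(\lambda).$$

Thus, for $\lambda\le\lambda_0$,

$$Z(\lambda)\le e^{(\lambda/\lambda_0)^2/2}Z(\lambda/2)^2\le2Z(\lambda/2)^2.\tag{8}$$

Our scaling of $s$ ensures $Z(\lambda_0/2^n)^{2^n}\to1$. Iterating the first inequality in (8) therefore gives $Z(\lambda_0)\le e$. Hence $\ln s_i\le\lambda_0^{-1}\ln(e/b_{\min})$.

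The vector $1/s$ balances $H^\top$, which has the same $b$, $\tau$, and $\kappa$. The same bound thus holds for $-\ln s_i$, proving (c).

**Step 4: One mixing step.** From now on, fix

$$\lambda=\frac{a_0}{15\kappa^4\tau}\le\min\Big\{\lambda_0,\frac1{15\kappa^4}\Big\},\qquad\nu_i=\frac{W_i\psi_i}{1-a_{ii}},\qquad N(y)=\sum_i\nu_iy_i^2.$$

Define $\ell_j$ by $\sum_i\nu_ia_{ij}=(1-\lambda\ell_j)\nu_j$. Since $A$ is stochastic, $\sum_j\nu_j\ell_j=0$. Moreover,

$$(Ay)_i^2=\sum_ja_{ij}y_j^2-\frac12\sum_{j,k}a_{ij}a_{ik}(y_j-y_k)^2\le\sum_ja_{ij}y_j^2-a_0\sum_ja_{ij}(y_i-y_j)^2.$$

Multiply by $\nu_i$ and sum, using $\nu_ia_{ij}=\psi_iW_{ij}$ for $j\ne i$. This gives

$$N(Ay)\le N(y)-\lambda\sum_j\nu_j\ell_jy_j^2-a_0\mathcal E(y).\tag{9}$$

**Step 5: Nodes with large flow.** Put $L=\ln\kappa$. Call $j$ *heavy* if $W_j>e^2\kappa^3b_j$, and *light* otherwise. By (5),

$$\lambda\ell_j\ge(1-a_{jj})\big(1-(\kappa b_j/W_j)^\lambda\big).$$

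Note that $\lambda(L+1)^2\le\lambda\kappa^2\le1/15$. Using (4) and $e^x\le1+x+x^2$ on $[0,1]$, every node satisfies

$$\ell_j\ge-L-\lambda L^2\ge-L-\tfrac14.$$

Using $1-e^{-x}\ge x-x^2/2$ with $x=\lambda(2L+2)$, every heavy node satisfies

$$\ell_j\ge L+1-\lambda(L+1)^2\ge L+\tfrac34.$$

Let $p$ be the fraction of the mass of $\nu$ on heavy nodes. The identity $\sum_j\nu_j\ell_j=0$ now implies

$$(1-p)(2L+1)\ge L+\tfrac34.\tag{10}$$

Take $y$ with $\sum_i\nu_iy_i=0$, and set

$$N=N(y),\qquad N_h=\sum_{\rm heavy}\nu_iy_i^2,\qquad V=\min_c\sum_{\rm light}\nu_i(y_i-c)^2\le N.$$

The sums of $\nu_iy_i$ over light and heavy nodes are opposite. Cauchy–Schwarz therefore gives $\sum_{\rm light}\nu_iy_i^2\le V+pN_h/(1-p)$, that is, $N_h\ge(1-p)(N-V)$. With (10),

$$\sum_j\nu_j\ell_jy_j^2\ge(2L+1)N_h-(L+\tfrac14)N\ge\tfrac12N-(L+\tfrac34)V.\tag{11}$$

**Step 6: Contraction.** Choose $c=\sum_ib_i\varphi_iy_i/Z(\lambda/2)$, so that $\varphi(y-c)$ has $b$-mean zero. Light nodes satisfy $\nu_i\le2e^2\kappa^3b_i\psi_i$, and $L+\frac34\le\kappa$. By (7),

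$$(L+\tfrac34)V\le15\kappa^4\operatorname{Var}_b(\varphi(y-c))\le15\kappa^4\big(\tau\mathcal E(y)+1.1\kappa\tau\lambda^2N(y-c)\big).$$

Cauchy–Schwarz and (4) give $c^2\le N/Z(\lambda/2)^2$. Also, (6) and (8) give $\sum_i\nu_i\le4\kappa Z(\lambda/2)^2$. Hence

$$N(y-c)=N+c^2\sum_i\nu_i\le5\kappa N.$$

Since $82.5\,\kappa^6\tau\lambda^2=82.5\,a_0^2/(225\kappa^2\tau)<0.2$, inequality (11) becomes

$$\sum_j\nu_j\ell_jy_j^2\ge0.3N-15\kappa^4\tau\,\mathcal E(y).$$

Substitute this into (9). The terms in $\mathcal E(y)$ cancel by the choice of $\lambda$, leaving

$$N(Ay)\le(1-0.3\lambda)N(y)\le\xi^2N(y).$$

Because $A\mathbf 1=\mathbf 1$, it follows for every $y$ that $\min_cN(A^ty-c)\le\xi^{2t}\min_cN(y-c)$.

Finally, $\nu_i\propto\pi_i\psi_i$, so passing to $\|\cdot\|_\pi$ costs a factor $(\psi_{\max}/\psi_{\min})^{1/2}=R^{\lambda/4}$. By (c), this is at most $C_0$. The gap bound follows by applying the result to the real and imaginary parts of an eigenvector. ∎

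## Appendix B: Proof of Theorem 3

Let $X_t$ stack the models, and let $\bar{\mathbf x}_t=\sum_i\pi_i\mathbf x_{i,t}$. Define

$$e_t^2=\mathbb E\|X_t-\mathbf 1\bar{\mathbf x}_t\|_\pi^2,\qquad D_t=\mathbb E\|X_t-\mathbf 1\mathbf x^*\|_\pi^2,\qquad r_t=\mathbb E[F(\bar{\mathbf x}_t)-F(\mathbf x^*)].$$

The update is $\mathbf x_{i,t+1}=\Pi_\Omega((AX_t)_i-\gamma_t\mathbf v_{i,t})$, where

$$\mathbf v_{i,t}=\mathbf g_{i,t}/\pi_i-\rho\sum_ja_{ij}\mathbf n_{j,t}/\pi_j$$

and the $\mathbf n_{j,t}$ are independent standard Gaussian vectors. Since $\sum_i\pi_ia_{ij}^2\le\pi_j$,

$$\mathbb E\|\mathbf v_t\|_\pi^2\le\Lambda^2:=K\theta_*(G^2+m\rho^2).$$

We also use $G\sum_i\|y_i\|\le\Lambda\|y\|_\pi$ and $KG\le\Lambda$.

As $(AX_t)_i\in\Omega$, we have $\|X_{t+1}-AX_t\|_\pi\le\gamma_t\|\mathbf v_t\|_\pi$. Theorem 1(b) and Minkowski's inequality give $e_t\le C_0\Lambda\sum_{l<t}\xi^{t-1-l}\gamma_l$. Hence

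$$\sum_{t\le T}e_t\le\frac{C_0\Lambda}{1-\xi}\sum_{t\le T}\gamma_t.\tag{12}$$

Nonexpansiveness, Jensen's inequality, and convexity yield

$$
\begin{aligned}
D_{t+1}&\le D_t+\gamma_t^2\Lambda^2-2\gamma_t\sum_i\mathbb E\langle\nabla f_i(\mathbf x_{i,t}),(AX_t)_i-\mathbf x^*\rangle\\
&\le D_t+\gamma_t^2\Lambda^2-2\gamma_t(r_t-3\Lambda e_t).
\end{aligned}
$$

The second line uses $G$-Lipschitz continuity of $f_i$ and $\|AX_t-X_t\|_\pi\le2\|X_t-\mathbf 1\bar{\mathbf x}_t\|_\pi$.

Strong convexity and bounded gradients imply $\mu\operatorname{diam}(\Omega)\le2G$. Therefore

$$r_t\ge\tfrac{K\mu}2(D_t-e_t^2)\ge\tfrac{K\mu}2D_t-\Lambda e_t.$$

Applying this to one of the two copies of $r_t$ in the recursion gives

$$r_t\le\tfrac{K\mu}2\big((t-1)D_t-tD_{t+1}\big)+7\Lambda e_t+\gamma_t\Lambda^2.$$

The first term telescopes to a nonpositive number. Replacing $F(\bar{\mathbf x}_t)$ by the node average costs at most another $\Lambda e_t$. By (12),

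$$\mathbb E[\mathrm{Reg}(T)]\le\frac{9C_0\Lambda^2}{1-\xi}\sum_{t\le T}\gamma_t.$$

The theorem follows from $\sum_{t\le T}\gamma_t\le2(1+\ln T)/(K\mu)$. ∎

## Appendix C: Proof of Theorem 4

The variables $\zeta_i=\ln(H_{i,i+1}/H_{i,i-1})$ are i.i.d. and symmetric. Call an arc $\{k,\dots,l\}$ a *well of depth $D$* if, for some $k\le p<l$,

$$\sum_{i=k}^p\zeta_i\ge D,\qquad\sum_{i=p+1}^l\zeta_i\le-D.$$

Take $2n$ consecutive blocks of length $\lfloor K/2n\rfloor$ and group them into $n$ adjacent pairs. By the central limit theorem, each pair is a well of depth $D=\sqrt{\operatorname{Var}(\zeta_1)K/(2n)}$ with probability tending to $\Pr[\mathcal N(0,1)>1]^2$. The pairs are independent. For a large fixed $n$, two disjoint wells therefore exist with probability as close to one as desired.

For every allocation and every arc, the amplitudes telescope:

$$\prod_{i=k}^l\frac{a_{i,i+1}}{a_{i,i-1}}=\exp\Big(\sum_{i=k}^l\zeta_i\Big)\frac{s_ls_{l+1}}{s_{k-1}s_k}.\tag{13}$$

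The last factor lies in $[1/R,R]$.

**Perron weights.** The current $J=\pi_ia_{i,i+1}-\pi_{i+1}a_{i+1,i}$ does not depend on $i$. Reflecting the ring if necessary, assume $J\ge0$. Set $q_i=\pi_ia_{i,i+1}$. Then $\pi_ia_{i,i-1}\le q_{i-1}$, so $q_i\le q_{i-1}a_{i,i+1}/a_{i,i-1}$.

Apply (13) to the right part of a well. This gives $q_l\le Re^{-D}$ and $q_{l-1}\le\frac{10}3Re^{-D}$. Hence $\pi_l\le\frac32(q_l+q_{l-1})\le7Re^{-D}$.

**Spectral gap.** The principal submatrix of $A$ on a well is self-adjoint for weights $w$ satisfying $w_ia_{i,i+1}=w_{i+1}a_{i+1,i}$. By (13), both $w_ka_{k,k-1}$ and $w_la_{l,l+1}$ are at most $Re^{-D}w_p$. The constant test vector thus gives an eigenvalue at least $1-x$, where $x=2Re^{-D}$.

If $x\le1/16$, choose an even $t\in[1/(8x),1/(4x)]$. Counting closed walks inside the two wells gives

$$1+(K-1)|\lambda_2|^t\ge\operatorname{tr}A^t\ge2(1-x)^t\ge\tfrac32.$$

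Hence $\operatorname{gap}(A)\le8x\ln(2K)$. This bound is trivial if $x>1/16$. Since $D$ is proportional to $\sqrt K$, part (a) follows.

**Balanced range.** Let $\omega_i=\frac12\ln(H_{i,i+1}/H_{i+1,i})$ and $\phi_i=\omega_i+\ln(s_{i+1}/s_i)$. Balance says that

$$W_{i,i+1}-W_{i+1,i}=2b_{i,i+1}\sinh\phi_i$$

is constant in $i$. The $\phi_i$ therefore share a sign, and they sum to $\sum_i\omega_i$. It follows that $|\ln(s_k/s_1)|\le2\max_{l\le K}|\sum_{i\le l}\omega_i|$. The $\omega_i$ are independent, bounded, and centered, so Kolmogorov's maximal inequality proves (b). ∎

## Appendix D: Proof of Theorem 5

We use two published results. Let $r_{xy}$ be the effective resistance for unit conductances. Let $\chi$ be the Gaussian free field, that is, the centered Gaussian vector with $\chi_1=0$ and $\mathbb E(\chi_x-\chi_y)^2=r_{xy}$. Ding, Lee, and Peres [18] prove that, up to universal constants,

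$$\sqrt{t_{\rm cov}/|E|}\asymp\mathbb E\max_x\chi_x\asymp\inf_{(V_n)}\max_x\sum_{n\ge0}2^{n/2}\min_{y\in V_n}\sqrt{r_{xy}},\tag{14}$$

where the node sets satisfy $|V_0|=1$ and $|V_n|\le2^{2^n}$. Pisier's Gaussian inequality [19] implies, for smooth $X(\omega)$ and $q\ge1$, that

$$\|X-\mathbb EX\|_{2q}^2\le5q\sigma^2\,\big\||\nabla X|^2\big\|_q.\tag{15}$$

Orient the edges and let $B$ be the incidence matrix. Write $u=\ln s$ with $u_1=0$. By Lemma 1, $u(\omega)$ minimizes $\sum_e\cosh\phi_e$, where $\phi=\omega+Bu$. The map $\omega\mapsto u$ is smooth and odd. All moments below are finite because $\sum_e\cosh\phi_e\le\sum_e\cosh\omega_e$.

**Lower bound.** Orthogonal projection onto the range of $B$ gives $\omega=\sigma B\chi+\omega^\perp$ with independent summands. Then $u(\omega)=u(\omega^\perp)-\sigma\chi$, and $u(\omega^\perp)$ has mean zero. Jensen's inequality yields $\mathbb E\ln R\ge2\sigma\,\mathbb E\max_x\chi_x$. Now apply (14).

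**Upper bound.** Let $C_e=\cosh\phi_e$ and $C=\operatorname{diag}(C_e)$. Differentiating $B^\top\sinh\phi=0$ gives

$$C^{1/2}d\phi=QC^{1/2}d\omega,$$

where $Q$ is the orthogonal projection onto the complement of the range of $C^{1/2}B$. The centered variable $X_e=\sinh(\phi_e/2)$ therefore satisfies

$$C_e=1+2X_e^2,\qquad|\nabla X_e|^2\le\tfrac14\sum_fQ_{ef}^2C_f.$$

Put $p=\log_2K$ and $M=(\sum_e\mathbb EC_e^p)^{1/p}$. The matrix $(Q_{ef}^2)$ has row and column sums at most one, so it is a contraction on $\ell_p$. By Minkowski's inequality and (15),

$$M\le|E|^{1/p}+\tfrac52p\sigma^2M\le4+M/2.$$

Thus $\|\max_eC_e\|_p\le M\le8$.

The gradient of $u_x-u_y$ is $-CB(B^\top CB)^+(\mathbf e_x-\mathbf e_y)$, which is a unit electrical current for the conductances $C_e\ge1$. By Rayleigh monotonicity, its squared norm is at most $r_{xy}\max_eC_e$. A second use of (15) gives

$$\|u_x-u_y\|_{2q}\le\sigma\sqrt{40\,q\,r_{xy}}\qquad(1\le q\le p).$$

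We finish by generic chaining [20]. In (14), take $V_n$ to contain all nodes from the first $n\ge1$ with $2^n\ge p$. Telescope each $u_x$ along the nearest points to $x$ in the successive sets $V_n$.

At level $n\ge1$ there are at most $4^{2^n}$ increments, and the last display bounds their $L^{2^n}$ norms. The probability that any increment exceeds $z$ times its bound is at most $\sum_{n\ge1}(4/z)^{2^n}=O(z^{-2})$ for $z\ge8$. Summing the increments and integrating over $z$ bounds $\mathbb E\max_{x,y}|u_x-u_y|$ by a universal multiple of $\sigma$ times the right side of (14). ∎
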